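\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Ghat}{\widehat G}
\newcommand{\that}{\widehat\tau}
\newcommand{\rhob}{\bar\rho_2}
\newcommand{\tstar}{\tau_\ast}

\title{How to expand the Benjamini--Hochberg false discovery rate\\ without expanding the threshold}
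\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sun2026} showed that, in a Gaussian factor model with loadings of size $s$, the limiting false
discovery rate (FDR) of the two-sided Benjamini--Hochberg (BH) procedure differs from its value under
independence by an explicit multiple of $s^4$, up to $O(s^6)$, while the false discovery proportion
(FDP) has standard deviation of order $s^2$. The proof there constructs the BH threshold as a smooth
implicit function of the factor and expands it. We give a shorter proof in which the threshold is
neither expanded nor differentiated. A one-line identity moves the evaluation of any smooth curve
from the random threshold to the fixed threshold of independent noise. Its first iterate gives Sun's
\emph{co-movement} term, its second gives the \emph{shift} term, and its third is negligible by
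symmetry. The calculation uses only one-variable calculus and the covariance of two Gaussian
quadratic forms. It also gives error bounds that do not depend on the number of factors.
\end{abstract}

\section{Introduction}

Consider $p$ statistics $z_j=\theta_j+\varepsilon_j$ whose errors are jointly Gaussian with mean zero
and unit variance, and test each hypothesis $\theta_j=0$ with $p_j=2\Phib(|z_j|)$. At level
$\alpha\in(0,1)$, BH rejects the hypotheses with the $R$ smallest $p$-values, where $R$ is the largest
$k$ with $p_{(k)}\le\alpha k/p$, or $0$ if there is none. If $V$ of them are null, then
$\FDP=V/\max(R,1)$ and $\FDR=\E\,\FDP$. For independent errors the FDR is $\alpha$ times the
proportion of nulls \citep{bh1995,by2001}. For correlated errors it can exceed $\alpha$
\citep{dobriban2026}, by a factor that is unbounded as $\alpha\to0$ \citep{lei2026}, although it is
always $O(\alpha\log(1/\alpha))$ \citep{wei2026}.

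Weak correlation does much less harm. The main theorem of \citet[Theorem~3]{sun2026} shows that, when
BH rejects a positive fraction of the hypotheses, the bias of the FDP is of the order of the
\emph{square} of its standard deviation, and it identifies both leading constants. The only proof we
know is the original one. It applies the implicit function theorem to the threshold, with the $K$
factors and the loading scale as parameters, and takes a Taylor polynomial of degree five in these
$K+1$ variables. It then finds the coefficients by expanding the $p$-value distributions in Hermite
series, solving for two orders of the threshold, and substituting one expansion into the other.

We show that these steps can be skipped. For the expansion it is enough to know that the threshold
solves the BH equation and lies in a fixed interval. The paper contains the following.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
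\item An exact identity, $h(\tau)=h(\tstar)+(\Delta Dh)(\tau)$, relating the random threshold $\tau$ to
  its value $\tstar$ under independence (Lemma~\ref{lem:identity}). Here $\Delta$ is the change that
  the factor makes in the distribution function of the $p$-values, and $D$ is a nonrandom divided
  difference.
\item A self-contained proof of all three parts of Sun's theorem: the mean, the standard deviation,
  and the exponentially small error in passing from finite $p$ to the limit
  (Theorem~\ref{thm:main}). The first two come from iterating the identity and dropping the terms
  that are odd in the factor.
\item The observation that the error bounds are uniform in the number of factors and in the law of the
  bounded loadings (Corollary~\ref{cor:K}).
\end{enumerate}

The expansion itself, its notation and the names of its terms are due to \citet{sun2026}. From that
paper we also keep four ideas, all proved again below: the concavity of the limiting distribution
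under independence, the bounds on derivatives of Gaussian tails, the use of the symmetry of the
factor, and the passage from finite $p$. The last is a standard argument
\citep{genovese2004,storey2004,finner2007}; see \citet{kluger2021} for factor models. First-order
expansions of the FDP by the functional delta method are in \citet{neuvial2008} and
\citet{delattre2011}. Our identity is a finite, real-variable form of the classical
B\"urmann--Lagrange expansion \citep[\S\S7.3--7.32]{ww1927}, for which \citet{krantz2006} give another
smooth version. What is new is its use for BH.

\section{The factor model and its limit}\label{sec:model}

\begin{assumption}
(A1) The errors are $\varepsilon_j=s\,b_j^\top F+(1-s^2|b_j|^2)^{1/2}e_j$, where $F\sim N_K(0,I)$ and the
standard normal variables $e_j$ are all independent, $|b_j|\le B$, and $0\le s<1/B$.
(A2) The number $p_0$ of nulls satisfies $p_0/p\to\pi_0\in(0,1]$. The empirical law of $b_j$ over the
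nulls has a weak limit $\nu_0$, and that of $(\theta_j,b_j)$ over the non-nulls has a weak limit
$\nu_1$.
\end{assumption}

Write $\pi_1=1-\pi_0$, $c_t=\Phib^{-1}(t/2)$ and
$Q(c;\mu,v)=\Phib((c-\mu)/\sqrt v)+\Phib((c+\mu)/\sqrt v)$. Given $F=f$, the limiting distribution
functions of the null $p$-values and of all $p$-values are
\begin{align*}
G_0(t;f)&=\int Q\big(c_t;\,s\,b^\top f,\,1-s^2|b|^2\big)\,d\nu_0,\\
G(t;f)&=\pi_0G_0(t;f)+\pi_1\int Q\big(c_t;\,\theta+s\,b^\top f,\,1-s^2|b|^2\big)\,d\nu_1 .
\end{align*}
Both are continuous on $[0,1]$, and smooth on $(0,1)$ because every derivative of $\Phib$ is bounded.
Define
\[
\tau(f)=\sup\{t\in[0,1]:\alpha G(t;f)\ge t\},\qquad
\FDP_\infty(f)=\alpha\pi_0\frac{G_0(\tau(f);f)}{\tau(f)},
\]
with $0/0=0$, and $\FDR_\infty(s)=\E\,\FDP_\infty(F)$. By continuity,
\begin{equation}\label{eq:bh}
\tau(f)=\alpha G(\tau(f);f)\le\alpha ,
\end{equation}
and hence $0\le\FDP_\infty\le1$. Since $Q$ is even in $\mu$ and each error is marginally $N(0,1)$,
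\begin{equation}\label{eq:null}
G_0(t;-f)=G_0(t;f),\qquad \E\,G_0(t;F)=t .
\end{equation}
At $s=0$ nothing depends on $f$, and we write $G(t)$ and $\tstar$ for $G(t;f)$ and $\tau(f)$. We work
throughout in the dense regime, $\tstar>0$.

\section{An identity at the threshold}\label{sec:identity}

Suppressing $s$ and $f$ in the notation, put
\[
u(t)=\frac t\alpha-G(t),\qquad \Delta(t)=G(t;f)-G(t),\qquad \xi(t)=\frac{G_0(t;f)}{t}-1 .
\]
Equation \eqref{eq:bh} says that $u=\Delta$ at $\tau(f)$. When $\tau(f)>0$, the quantity we want is
\[
X(f):=\frac{\FDP_\infty(f)}{\alpha\pi_0}-1=\xi(\tau(f)).
\]

Since $dc_t/dt=-1/(2\phi(c_t))$, we have $G'(t)=\pi_0+\pi_1\int e^{-\theta^2/2}\cosh(\theta c_t)\,d\nu_1$.
This is strictly decreasing unless $G(t)\equiv t$, which $\tstar>0$ excludes. So $u$ is strictly convex
with $u(0)=u(\tstar)=0$, and
\[
\kappa:=\frac1{u'(\tstar)}=\frac{\alpha}{1-\alpha G'(\tstar)}\in(0,\infty).
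\]
In particular the condition $\alpha G'(\tstar)<1$, assumed in \citet{sun2026}, holds automatically. Fix
$t_0\in(0,\tstar)$ with $u'(t_0)>0$ and let $I=[t_0,\alpha]$. Then $u(t_0)<0$, and $u'\ge u'(t_0)$ on $I$.

For a smooth function $h$ on $I$, let $\|h\|_m=\max_{i\le m}\sup_I|h^{(i)}|$ and
\[
Dh(t)=\frac{h(t)-h(\tstar)}{u(t)},
\]
extended by continuity at $\tstar$. The linear operator $D$ depends on neither $s$ nor $f$. We write
$\Delta D$ for the operator that applies $D$ and then multiplies by $\Delta$.

\begin{lemma}\label{lem:identity}
Let $h$ be smooth on $I$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $Dh$ is smooth and $\|Dh\|_m\le C_m\|h\|_{m+1}$ for every $m$. At $\tstar$,
\[
Dh=\kappa h',\qquad (Dh)'=\tfrac12\kappa\,(h''+\kappa G''h').
\]
\item If $\tau=\tau(f)$ lies in $I$, then for every $n\ge1$,
\begin{equation}\label{eq:identity}
h(\tau)=\sum_{k=0}^{n-1}\big[(\Delta D)^kh\big](\tstar)+\big[(\Delta D)^nh\big](\tau).
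\end{equation}
\end{enumerate}
\end{lemma}

All proofs are collected in Appendix~\ref{app:proofs}. On the right of \eqref{eq:identity} the unknown
threshold appears only in the last term, which contains $n$ small factors $\Delta$ and can be bounded
by its supremum over $I$.

\section{The realized curves under weak correlation}\label{sec:curves}

Let $\psi_1(c;\theta)=\phi(c-\theta)-\phi(c+\theta)$ and
$\psi_2(c;\theta)=(c-\theta)\phi(c-\theta)+(c+\theta)\phi(c+\theta)$, and set
\begin{align*}
\ell_2(t)&=\psi_2(c_t;0)/t, & a(t)&=\pi_1\int\psi_1(c_t;\theta)\,b\;d\nu_1,\\
M_0&=\int bb^\top d\nu_0, & N(t)&=\pi_0\psi_2(c_t;0)M_0+\pi_1\int\psi_2(c_t;\theta)\,bb^\top d\nu_1 .
\end{align*}
For a matrix $M$ let $q_M(f)=f^\top Mf-\tr M$. Split $\Delta=A+S$, where $A$ is antisymmetric (odd) and
$S$ is symmetric (even) in $f$. By \eqref{eq:null}, $\xi$ is even.

The size of the perturbation is measured by
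\[
\delta=s\,(1+|f|).
\]
For a function $h$ on $I$ that depends on $(s,f)$, we write $h=O(\delta^k)$ if, for each $m$, the bound
$\|h\|_m\le C_m\delta^k$ holds for \emph{all} $f\in\R^K$ and $0<s\le1/(2B)$. Orders add under
multiplication, and by Lemma~\ref{lem:identity}(a) they are preserved by $D$.

\begin{lemma}\label{lem:curves}
$\Delta$ and $A$ are $O(\delta)$, and $S$ and $\xi$ are $O(\delta^2)$. The same bounds hold for the
respective leading terms in
\[
A=s\,a^\top f+O(\delta^3),\qquad S=\tfrac12s^2q_N(f)+O(\delta^4),\qquad
\xi=\tfrac12s^2\ell_2\,q_{M_0}(f)+O(\delta^4).
\]
\end{lemma}

The next lemma places the threshold in $I$, which takes only a check at the single point $t_0$, and
connects the limit with BH at finite $p$.

\begin{lemma}\label{lem:threshold}
There is $r>0$ such that, whenever $\delta\le r$: (a) $\tau(f)\in I$; (b) given $F=f$,
$\FDP\to\FDP_\infty(f)$ almost surely as $p\to\infty$.
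\end{lemma}

\section{The expansion}\label{sec:expansion}

Let $\rhob=s^4\tr(M_0^2)$, the limiting mean squared correlation between nulls.

\begin{theorem}[Sun]\label{thm:main}
Suppose that (A1) and (A2) hold and that $\tstar>0$. Evaluate $\ell_2,a,N,G$ and their derivatives at
$\tstar$. Then, as $s\to0$,
\begin{equation}\label{eq:mean}
\frac{\FDR_\infty(s)}{\alpha\pi_0}=1+\frac{s^4}{2}\Big\{\kappa\ell_2'\tr(M_0N)
+\kappa^2\big(\kappa G''\ell_2'+\ell_2''\big)a^\top M_0a+2\kappa^2\ell_2'\,a^\top M_0a'\Big\}+O(s^6)
\end{equation}
and
\begin{equation}\label{eq:var}
\Var\FDP_\infty(F)=(\alpha\pi_0\ell_2)^2\,\rhob/2+O(s^6).
\end{equation}
In particular, if $M_0\ne0$,
\begin{equation}\label{eq:sd}
\operatorname{sd}\big(\FDP_\infty(F)\big)=\alpha\pi_0\,\ell_2\sqrt{\rhob/2}\,\big(1+O(s^2)\big).
\end{equation}
Finally, for some $c>0$,
\begin{equation}\label{eq:finite}
\limsup_{p\to\infty}\big|\FDR-\FDR_\infty(s)\big|=O(e^{-c/s^2}),
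\end{equation}
so that $\liminf_p\FDR$ and $\limsup_p\FDR$ also satisfy \eqref{eq:mean}.
\end{theorem}

Each term of \eqref{eq:identity}, with $h=\xi$ and $n=4$, has its own role in \eqref{eq:mean}. The term
$k=0$ has mean exactly zero, because null $p$-values are uniform. The term $k=1$ gives the co-movement
term, the one containing $N$. The term $k=2$ gives the shift term, the two summands containing $a$.
The term $k=3$ is of order $s^5$, but its leading part is odd in $F$. The remainder is of order $s^6$.

We never differentiate with respect to $f$, and as a result its dimension plays no part.

\begin{corollary}[Any number of factors]\label{cor:K}
The constants in the error terms of \eqref{eq:mean}, \eqref{eq:var} and \eqref{eq:finite} can be chosen
to depend only on $\alpha$, $\pi_0$, $B$ and the law of $\theta$ under $\nu_1$.
\end{corollary}

\begin{remark}[Uncorrelated nulls]
The proviso $M_0\ne0$ in \eqref{eq:sd} is implicit in \citet{sun2026} and cannot be dropped. Take $K=1$,
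$\pi_0<1$, null loadings $0$, and signals with loading $1$ and a common mean $\theta\ne0$. Then
$\tstar>0$, since $G'(0+)=\infty$. The $N(\theta+sf,1-s^2)$ density is at most
$(1-s^2)^{-1/2}\exp\{(f+\theta/s)^2/2\}$ times $\phi$, so for small $s$ we have $\tau(f)=0$ near
$f=-\theta/s$. Thus $\FDP_\infty$ is $0$ there and $\alpha\pi_0$ near $f=0$, and its variance is positive
although $\rhob=0$. The additive form \eqref{eq:var} covers this case too.
\end{remark}

\section{Discussion}

The proof separates the nonlinearity of BH from the randomness of the noise. The nonlinearity is
carried by $D$, which is determined by the independent model. The randomness enters through products
of the curves $\Delta$ and $\xi$ and their derivatives at the fixed point $\tstar$, and the order and
parity of such a product can be read from its factors. This is why two explicit derivatives of a
Gaussian tail are enough for an expansion with error $O(s^6)$.

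The method has two limitations. It needs $\tstar>0$, so the sparse regime left open by
\citet{sun2026} is not addressed. It also needs $\Delta$ to be smooth, so it applies to the limiting
curve and gives no rate of convergence in $p$.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Lemma~\ref{lem:identity}.}
(a) Cancelling $t-\tstar$ from the numerator and the denominator gives
\[
Dh(t)=\frac{\int_0^1h'(\tstar+\lambda(t-\tstar))\,d\lambda}{\int_0^1u'(\tstar+\lambda(t-\tstar))\,d\lambda}.
\]
The denominator is smooth and positive on $I$, which proves the bound. At $\tstar$ the numerator has
value $h'$ and derivative $h''/2$, and the denominator has value $1/\kappa$ and derivative $-G''/2$.

(b) By definition $h=h(\tstar)+u\,Dh$, and $u(\tau)=\Delta(\tau)$. Hence
$h(\tau)=h(\tstar)+(\Delta Dh)(\tau)$. Apply this again with $\Delta Dh$ in place of $h$, and continue.
\qed

\paragraph{Lemma~\ref{lem:curves}.}
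For $w,x\in\R$, $|b|\le B$ and $|\sigma|\le1/(2B)$, let $v=1-\sigma^2|b|^2\in[\frac34,1]$,
$z=(w-\sigma x)/\sqrt v$ and $g=\Phib(z)$. Then $\partial_wz=v^{-1/2}$ and
$\partial_\sigma z=-xv^{-1/2}+\sigma|b|^2z/v$. By induction, for $m+k\ge1$ the derivative
$\partial_w^m\partial_\sigma^kg$ is $\phi(z)$ times a polynomial in $(z,x)$ that has bounded
coefficients and degree at most $k$ in $x$. Therefore, uniformly in $w$,
\begin{equation}\label{eq:tail}
|\partial_w^m\partial_\sigma^kg|\le C_{mk}(1+|x|)^k .
\end{equation}
At $\sigma=0$ we have $\partial_\sigma g=x\phi(w)$ and $\partial_\sigma^2g=(x^2-|b|^2)\,w\phi(w)$.

Let $\Gamma(\sigma)$ be the function $G(\cdot;f)$ on $I$, with $s$ replaced by $\sigma$. Its integrand is
the sum of two such $g$, with $(w,x)=(c_t\mp\theta,\pm b^\top f)$ and with $\theta=0$ for nulls. By
\eqref{eq:tail} we may differentiate under the integral, and
\[
\|\partial_\sigma^k\Gamma\|_m\le C_m(1+|f|)^k\quad(k\le4),\qquad
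\partial_\sigma\Gamma(0)=a^\top f,\qquad \partial_\sigma^2\Gamma(0)=q_N(f).
\]
Since $\Gamma(\pm s)=G(\cdot;\pm f)$,
\[
\Delta=\Gamma(s)-\Gamma(0),\qquad A=\frac{\Gamma(s)-\Gamma(-s)}2,\qquad
S=\frac{\Gamma(s)+\Gamma(-s)}2-\Gamma(0),
\]
and Taylor's formula in $\sigma$ gives the claims about these three. The same argument applies to
$G_0(\cdot;f)$. It is even in $\sigma$, and at $\sigma=0$ it has value $t$ and second derivative
$t\,\ell_2\,q_{M_0}(f)$. Dividing by $t\ge t_0$ gives the claims about $\xi$. \qed

\paragraph{Lemma~\ref{lem:threshold}.}
(a) Since $\Delta=O(\delta)$, there is $r\in(0,1/(2B)]$ such that, for $\delta\le r$, the function
$u-\Delta=t/\alpha-G(t;f)$ is negative at $t_0$ and has positive derivative on $I$. Then
$t_0\le\tau(f)\le\alpha$, and $\tau(f)$ is the only zero of this function in $I$.

(b) Let $\Ghat$ and $\Ghat_0$ be the empirical distribution functions of all $p$-values and of the null
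ones, and let $\that=\alpha R/p$. If $0<t\le\alpha\Ghat(t)$, then $k=p\Ghat(t)$ satisfies
$p_{(k)}\le t\le\alpha k/p$, so $k\le R$ and $t\le\alpha\Ghat(t)\le\that$. When $R\ge1$ this applies to
$t=\that$, so exactly $R$ of the $p$-values are at most $\that$. Thus
\begin{equation}\label{eq:emp}
\that=\alpha\Ghat(\that),\qquad \FDP=\alpha\,(p_0/p)\,\Ghat_0(\that)/\that .
\end{equation}
Given $F=f$, the indicators of $\{p_j\le t\}$ are independent, and their means are a bounded continuous
function of $(\theta_j,b_j)$. Hoeffding's inequality, the Borel--Cantelli lemma and (A2) show that,
almost surely, $\Ghat\to G(\cdot;f)$ and $\Ghat_0\to G_0(\cdot;f)$ at all rational $t$. The convergence
is uniform, because the functions are monotone and the limits continuous. Eventually
$\alpha\Ghat(t_0)>t_0$, so that $\that\in I$. By \eqref{eq:emp}, every limit point of $\that$ is a zero of
$u-\Delta$. Hence $\that\to\tau(f)>0$, and \eqref{eq:emp} gives the limit of the FDP. \qed

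\paragraph{Theorem~\ref{thm:main}.}
Functions of $t$ are evaluated at $\tstar$, after all operators have been applied.

\emph{Step 1 (the identity).} For $\delta\le r$, use \eqref{eq:identity} with $h=\xi$, $n=4$ and with
$h=\xi^2$, $n=2$. Since $\xi=O(\delta^2)$ and each application of $\Delta D$ adds one order,
\begin{equation}\label{eq:pointwise}
X=\sum_{k=0}^3(\Delta D)^k\xi+O(\delta^6),\qquad X^2=\xi^2+\Delta D(\xi^2)+O(\delta^6).
\end{equation}
Both formulas also hold for $\delta>r$. Indeed, $X$ is bounded, each other explicit term is
$O(\delta^j)$ for some $j\le5$, and $\delta^j\le r^{j-6}\delta^6$ in that range.

\emph{Step 2 (symmetry).} Put $f=F$, so that $\E\delta^j=O(s^j)$ for every $j$, and substitute
$\Delta=A+S$ in \eqref{eq:pointwise}. A term with an odd number of factors $A$ is odd in $F$ and has mean
zero. Each $A$ adds one order and each $S$ adds two, so the only other terms of order below six are
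$\xi$, $S\,D\xi$ and $A\,D(A\,D\xi)$ in the first formula, and $\xi^2$ in the second. By
\eqref{eq:null}, $\E\xi=0$. Hence
\[
\E X=\E[S\,D\xi]+\E[A\,D(A\,D\xi)]+O(s^6),\qquad \E X^2=\E\xi^2+O(s^6).
\]

\emph{Step 3 (the constants).} For symmetric $M$ and any $P$, we have $\E q_M(F)=0$ and
$\E[q_M(F)\,F^\top PF]=2\tr(MP)$. Inserting the leading terms from Lemma~\ref{lem:curves} therefore
gives, each up to $O(s^6)$,
\begin{gather*}
\E[S\,D\xi]=\tfrac12s^4\tr(M_0N)\,D\ell_2,\qquad
\E[A\,D(A\,D\xi)]=s^4\,a^\top M_0\,D(a\,D\ell_2),\\
\E\xi^2=\tfrac12s^4\ell_2^2\tr(M_0^2),
\end{gather*}
where $D$ acts on vectors coordinatewise. By Lemma~\ref{lem:identity}(a),
\[
D\ell_2=\kappa\ell_2',\qquad
D(a\,D\ell_2)=\kappa\,(a\,D\ell_2)'=\kappa^2\ell_2'\,a'+\tfrac12\kappa^2(\ell_2''+\kappa G''\ell_2')\,a .
\]
This proves \eqref{eq:mean}. It also proves \eqref{eq:var}, because $(\E X)^2=O(s^8)$. If $M_0\ne0$, then
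since $\ell_2>0$ we obtain \eqref{eq:sd} by taking square roots.

\emph{Step 4 (finite $p$).} The difference $\FDP-\FDP_\infty(F)$ is at most $1$ in absolute value, and by
Lemma~\ref{lem:threshold}(b) it tends to $0$ almost surely on $\{\delta\le r\}$. By dominated
convergence, the left side of \eqref{eq:finite} is at most $\P(\delta>r)=\P(|F|>r/s-1)=O(e^{-c/s^2})$.
\qed

\paragraph{Corollary~\ref{cor:K}.}
Let $\nu$ be the average of the laws of $b$ under $\nu_0$ and $\nu_1$. Repeat the proofs with $|f|$
replaced by $W(f)=(\int|b^\top f|^4d\nu)^{1/4}$, so that $\delta=s(1+W(f))$. Lemma~\ref{lem:curves} still
follows from \eqref{eq:tail}, because $\int(1+|b^\top f|)^kd\nu_i\le2(1+W(f))^k$ for $k\le4$ and $i=0,1$.
Its constants now depend only on $B$ and $I$, while $I$ and $D$ are determined by $\alpha$ and $G$. It
remains to bound the moments and the tail of $W(F)$ in terms of $B$ alone. With $\lambda=1/(4B^2)$, the
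function $y\mapsto\cosh(\lambda\sqrt y)$ is convex on $[0,\infty)$, so Jensen's inequality gives
\[
\E\cosh\big(\lambda W(F)^2\big)\le\int\E\exp\big\{\lambda(b^\top F)^2\big\}\,d\nu\le\sqrt2 .
\]
This yields $\E\delta^j=O(s^j)$ and $\P(\delta>r)=O(e^{-c/s^2})$ with constants of the stated kind. \qed

\end{document}
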